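# A Short Proof of the Existence and Continuity of Centers of Monotone Generalized Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed, pointed, convex cone with nonempty interior in a finite dimensional inner product space $\mathcal E$, equipped with a logarithmically homogeneous self-concordant barrier. Let $\mathcal M\subset\mathcal E\times\mathcal E$ be a maximal monotone set that meets both $\operatorname{Int}C\times\mathcal E$ and $C\times\operatorname{Int}C^*$. Shida, Shindoh and Kojima proved that the associated complementarity problem has a continuous central trajectory and a nonempty, compact, convex solution set. We give a short proof of their full theorem. Each center is found by minimizing one convex function, the Fitzpatrick function of $\mathcal M$ plus the primal-dual barrier. No sum theorem, range theorem or fixed point theorem is needed.

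**Key words** Central Trajectory, Complementarity Problem, Maximal Monotone Set, Fitzpatrick Function, Barrier Function

## 1 Introduction.

Path-following methods presuppose a path to follow. Its existence was studied by Megiddo [12] for linear programs and monotone linear complementarity problems, by McLinden [11] and Güler [8] for maximal monotone operators over the nonnegative orthant, and by Kojima, Shindoh and Hara [9] for the semidefinite cone. Shida, Shindoh and Kojima [15] gave one theorem for general cones and general maximal monotone sets. **Our purpose is to prove that theorem directly from the definition of maximal monotonicity and standard properties of barriers.**

Let $\mathcal E$ be a finite dimensional real inner product space. A set $\mathcal M\subset\mathcal E\times\mathcal E$ is *monotone* if $\langle x-u,y-v\rangle\ge0$ whenever $(x,y),(u,v)\in\mathcal M$. It is *maximal monotone* if, in addition, no larger set is monotone. The standing data are:

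- a closed, pointed, convex cone $C\subset\mathcal E$ with nonempty interior, and its dual $C^*=\{y:\langle x,y\rangle\ge0\text{ for all }x\in C\}$;
- a maximal monotone set $\mathcal M\subset\mathcal E\times\mathcal E$.

They define the generalized complementarity problem

$$\textbf{GCP}:\quad\text{Find }(x,y)\in\mathcal M\cap(C\times C^*)\text{ with }\langle x,y\rangle=0.\tag{1}$$

**Definition 1.1.** ([13]) Let $\theta>0$. A convex function $F:\mathcal E\to\mathcal R\cup\{\infty\}$ is a *$\theta$-logarithmically homogeneous self-concordant barrier* for $C$ if it is finite exactly on $\operatorname{Int}C$, is of class $C^3$ there, tends to $\infty$ at every boundary point of $C$, and satisfies

$$|D^3F(x)[h,h,h]|\le2\,(D^2F(x)[h,h])^{3/2},\qquad F(tx)=F(x)-\theta\log t$$

for $x\in\operatorname{Int}C$, $h\in\mathcal E$ and $t>0$. Its *modified Legendre transformation* is $F^+(y)=\sup_x\{-\langle x,y\rangle-F(x)\}$. ∎

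Fix such an $F$, with gradient $F'$. We quote two standard facts, neither of which involves $\mathcal M$.

- $F^+$ is a $\theta$-logarithmically homogeneous self-concordant barrier for $C^*$, and $F$ and $F^+$ are strictly convex on $\operatorname{Int}C$ and $\operatorname{Int}C^*$, respectively ([13, Sections 2.3 and 2.4]).
- $(F^+)^+=F$, because $F$ is proper, convex and lower semi-continuous ([14, Theorem 12.2]).

For $\mu\ge0$, the barrier problem is

$$\text{minimize }\ f_\mu(x,y):=\langle x,y\rangle+\mu\big(F(x)+F^+(y)\big)\quad\text{subject to }(x,y)\in\mathcal M.\tag{2}$$

When $\mu=0$, the barrier term is read as $0$ on $C\times C^*$ and $\infty$ elsewhere. This convention is implicit in [15]. Put

$$H(\mu)=\begin{cases}\{(x,y):x\in\operatorname{Int}C,\ y=-\mu F'(x)\}&\text{if }\mu>0,\\[2pt] \{(x,y)\in C\times C^*:\langle x,y\rangle=0\}&\text{if }\mu=0.\end{cases}\tag{3}$$

**Theorem 1.2.** ([15, Theorem 1.2]) *Suppose that*

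$$\mathcal M\cap(\operatorname{Int}C\times\mathcal E)\ne\emptyset\quad\text{and}\quad\mathcal M\cap(C\times\operatorname{Int}C^*)\ne\emptyset.\tag{4}$$

*Then the following hold.*

(i) *For each $\mu\ge0$, the set $\mathcal M\cap H(\mu)$ is nonempty and equals the set of global minimizers of (2).*

(ii) *The point-to-set map $\mu\mapsto\mathcal M\cap H(\mu)$ is upper semi-continuous on $[0,\infty)$. For $\mu>0$ its value is a single point $(x(\mu),y(\mu))\in\operatorname{Int}C\times\operatorname{Int}C^*$, which depends continuously on $\mu$.*

(iii) *The solutions of (1) form a nonempty compact convex set.*

The point $(x(\mu),y(\mu))$ is called a *center*. Upper semi-continuity at $\mu$ means that each open set containing $\mathcal M\cap H(\mu)$ also contains $\mathcal M\cap H(\nu)$ for all $\nu\ge0$ near $\mu$.

The proof in [15] follows Güler [8]. It rests on three theorems about maximal monotone operators, quoted from [1]: the maximality of subdifferentials, the maximality of sums, and a range theorem of Brézis–Haraux type [4]. Separate arguments then show that a limit of centers with $\mu$ bounded away from zero stays off the boundary, and that the solution set is convex.

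We use none of those three theorems. Instead, we replace $\langle x,y\rangle$ and the constraint in (2) by a single convex function. A minimizer then exists by compactness, and its first-order condition shows that it is a center. The same function gives uniqueness, continuity and convexity.

The ingredients have a history. The convex function and Lemma 2.1 (1) are due to Fitzpatrick [6], and Borwein and Dutta [2] studied the function as a gap function. Simons and Zălinescu [16] proved the Minty–Rockafellar surjectivity theorem by adding a squared norm to it. Lemma 2.3 adapts their idea, in the direct minimization form found in [5], with the barrier in place of the squared norm. Showing that a nonnegative convex functional has minimum zero is also the principle of Ghoussoub's selfdual calculus [7].

The closest general results are the solvability criteria of Zălinescu [17], Martínez-Legaz [10], and Boţ and Grad [3]. These apply Fenchel duality to sums of functions of the kind used here, and the existence of centers for $\mu>0$ can also be deduced from [3, Corollary 16 and Remark 1]. Our argument needs neither these criteria nor Fenchel's duality theorem. The contribution is the resulting elementary proof of all three assertions, which we have not seen elsewhere.

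## 2 Proof of Theorem 1.2

Write $z=(x,y)$, $K=C\times C^*$ and $B(x,y)=F(x)+F^+(y)$. The function $B$ is lower semi-continuous on $\mathcal E\times\mathcal E$ and finite exactly on $\operatorname{Int}K$. There it is differentiable and strictly convex, and $B(tz)=B(z)-2\theta\log t$. For $\mu>0$, define

$$\varphi(x,y)=\sup_{(u,v)\in\mathcal M}\{\langle x,v\rangle+\langle u,y\rangle-\langle u,v\rangle\},\qquad \psi_\mu=\mu B+\theta\mu\log\mu,\qquad \Phi_\mu=\varphi+\psi_\mu.$$

The *Fitzpatrick function* $\varphi$ is a supremum of affine functions, so it is convex and lower semi-continuous.

The first lemma describes $\mathcal M$ and $H(\mu)$ as the equality cases of two inequalities.

**Lemma 2.1.** *Let $(x,y)\in\mathcal E\times\mathcal E$ and $\mu>0$.*

(1). *$\varphi(x,y)\ge\langle x,y\rangle$, with equality if and only if $(x,y)\in\mathcal M$.*

(2). *$\psi_\mu(x,y)\ge-\langle x,y\rangle$, with equality if and only if $(x,y)\in H(\mu)$. Equality is also equivalent to $y\in\operatorname{Int}C^*$ and $x=-\mu(F^+)'(y)$, and it implies $\langle x,y\rangle=\theta\mu$.*

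*Proof:* (1) We have $\varphi(x,y)-\langle x,y\rangle=\sup_{(u,v)\in\mathcal M}\{-\langle x-u,y-v\rangle\}$. If $(x,y)\in\mathcal M$, every term is at most $0$, and the term with $(u,v)=(x,y)$ is $0$. If $(x,y)\notin\mathcal M$, some term is positive by maximality.

(2) By homogeneity,

$$\psi_\mu(x,y)+\langle x,y\rangle=\mu\big[F(x)+F^+(y/\mu)+\langle x,y/\mu\rangle\big].$$

The bracket is nonnegative by the definition of $F^+$. It vanishes exactly when $x$ attains the supremum defining $F^+(y/\mu)$, that is, when $x\in\operatorname{Int}C$ and $y=-\mu F'(x)$. Since $(F^+)^+=F$, we may interchange $(F,x)$ and $(F^+,y)$, which gives the second description. Finally, differentiating $F(tx)=F(x)-\theta\log t$ at $t=1$ gives $\langle x,F'(x)\rangle=-\theta$. ∎

Adding the two inequalities, we obtain, for $\mu>0$,

$$\Phi_\mu\ge0\qquad\text{and}\qquad\mathcal M\cap H(\mu)=\{z:\Phi_\mu(z)=0\}.\tag{5}$$

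Assumption (4) enters only through the next lemma.

**Lemma 2.2.** *Under (4), $\varphi$ is finite at some point of $\operatorname{Int}K$, and there are $\alpha>0$ and $\beta\in\mathcal R$ such that $\varphi(z)\ge\alpha\|z\|-\beta$ for all $z\in K$.*

*Proof:* Choose $(x_0,y_0),(x_1,y_1)\in\mathcal M$ with $x_0\in\operatorname{Int}C$, $x_1\in C$ and $y_1\in\operatorname{Int}C^*$. For a small $t>0$, the point

$$(a,b)=t(x_0,y_0)+(1-t)(x_1,y_1)$$

lies in $\operatorname{Int}K$. Put $\beta=t\langle x_0,y_0\rangle+(1-t)\langle x_1,y_1\rangle$. Convexity and Lemma 2.1 (1) give $\varphi(a,b)\le\beta$. Averaging the two corresponding terms in the supremum defining $\varphi$ gives

$$\varphi(x,y)\ge\langle x,b\rangle+\langle a,y\rangle-\beta.$$

The linear form $\langle x,b\rangle+\langle a,y\rangle$ is positive on $K\setminus\{0\}$, because $(a,b)\in\operatorname{Int}K$. Take $\alpha$ to be its minimum over the unit vectors of $K$. ∎

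The third lemma is the main step.

**Lemma 2.3.** *Let $\mu>0$. If $\Phi_\mu$ attains a finite minimum at $z=(x,y)$, then $\Phi_\mu(z)=0$.*

*Proof:* Since $z\in\operatorname{Int}K$, we can set

$$p=-\mu(F^+)'(y),\qquad q=-\mu F'(x).$$

The gradient of $\psi_\mu$ at $z$ is then $-(q,p)$. Let $w=(u,v)\in\mathcal M$ and $0<t<1$. Minimality of $z$ and convexity of $\varphi$ give

$$0\le\varphi(w)-\varphi(z)+\frac{\psi_\mu(z+t(w-z))-\psi_\mu(z)}{t}.$$

Letting $t\searrow0$ and using $\varphi(w)=\langle u,v\rangle$, we get

$$\varphi(x,y)+\{\langle p,v\rangle+\langle u,q\rangle-\langle u,v\rangle\}\le\langle x,q\rangle+\langle p,y\rangle.$$

Taking the supremum over $(u,v)\in\mathcal M$ yields

$$\varphi(x,y)+\varphi(p,q)\le\langle x,q\rangle+\langle p,y\rangle.\tag{6}$$

On the other hand, $\psi_\mu$ is a function of its first argument plus a function of its second. Both $(x,q)$ and $(p,y)$ give equality in Lemma 2.1 (2), so

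$$\psi_\mu(x,y)+\psi_\mu(p,q)=\psi_\mu(x,q)+\psi_\mu(p,y)=-\langle x,q\rangle-\langle p,y\rangle.\tag{7}$$

The sum of (6) and (7) is $\Phi_\mu(x,y)+\Phi_\mu(p,q)\le0$. By (5), both terms vanish. ∎

**The Proof of Theorem 1.2.**

For $\mu\ge0$, let $S(\mu)=\{z\in K:\varphi(z)\le\theta\mu\}$. These sets are closed and convex, and they increase with $\mu$. They are bounded by Lemma 2.2. Lemma 2.1 and the inequality $\langle x,y\rangle\ge0$ on $K$ give

$$\mathcal M\cap H(\mu)\subset S(\mu),\qquad \mathcal M\cap H(0)=S(0)=\bigcap_{\nu>0}S(\nu).\tag{8}$$

(i) Let $\mu>0$. Being lower semi-continuous, $B$ is bounded below on the unit sphere. Homogeneity and Lemma 2.2 therefore give a constant $c$ such that

$$\Phi_\mu(z)\ge\alpha\|z\|-2\theta\mu\log\|z\|-c\qquad(z\in\operatorname{Int}K).$$

Outside $\operatorname{Int}K$ we have $\Phi_\mu=\infty$. Thus $\Phi_\mu(z)\to\infty$ as $\|z\|\to\infty$. Since $\Phi_\mu$ is lower semi-continuous, and finite somewhere by Lemma 2.2, it attains a finite minimum. By Lemma 2.3 and (5), $\mathcal M\cap H(\mu)\ne\emptyset$. It now follows from (8) that $\mathcal M\cap H(0)$ is an intersection of nested nonempty compact sets, so it is nonempty too.

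For $\mu>0$, Lemma 2.1 (2) says that $f_\mu\ge-\theta\mu\log\mu$, with equality exactly on $H(\mu)$. Likewise $f_0\ge0$, with equality exactly on $H(0)$. Since $\mathcal M$ meets $H(\mu)$, the global minimizers of (2) are exactly the points of $\mathcal M\cap H(\mu)$.

(ii) For $\mu>0$, the function $\Phi_\mu$ is strictly convex on its effective domain, which lies in $\operatorname{Int}K$. By (5) and (i), $\mathcal M\cap H(\mu)$ is therefore a single point of $\operatorname{Int}K$.

Suppose that upper semi-continuity fails at some $\mu\ge0$. Then there are an open set $U\supset\mathcal M\cap H(\mu)$, numbers $\mu_k\to\mu$, and points $z_k\in\mathcal M\cap H(\mu_k)$ outside $U$. By (8), all $z_k$ lie in the compact set $S(\sup_k\mu_k)$, so we may assume that $z_k\to z\in K\setminus U$.

- If $\mu=0$, then $\varphi(z)\le\liminf\varphi(z_k)\le\lim\theta\mu_k=0$.
- If $\mu>0$, lower semi-continuity of $\varphi$ and $B$ gives $\Phi_\mu(z)\le\liminf\Phi_{\mu_k}(z_k)=0$.

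By (8) or (5), respectively, $z\in\mathcal M\cap H(\mu)\subset U$, a contradiction. For $\mu>0$ the map is single-valued, so upper semi-continuity is continuity.

(iii) The solution set is $\mathcal M\cap H(0)=S(0)$. It is compact and convex, and it is nonempty by (i). ∎

## 3 Concluding Remarks.

The proof of Lemma 2.2 works for any convex combination of points of $\mathcal M$ that lies in $\operatorname{Int}K$. Hence Theorem 1.2 holds whenever the convex hull $\operatorname{co}\mathcal M$ meets $\operatorname{Int}K$. By assertion (ii), this condition is equivalent both to (4) and to $\mathcal M\cap\operatorname{Int}K\ne\emptyset$. Applying the equivalence to the maximal monotone sets $\mathcal M+r$ gives

$$\{r\in\mathcal E\times\mathcal E:(\mathcal M+r)\cap\operatorname{Int}K\ne\emptyset\}=\operatorname{Int}K-\operatorname{co}\mathcal M.$$

This makes evident that the set on the left is open and convex, as stated in [15, Section 3].

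The sets $S(\mu)$ also give the centers a geometric meaning. Assume (4) and let $\mu>0$. For $z\in S(\mu)$ we have $0\le\Phi_\mu(z)\le\theta\mu+\psi_\mu(z)$. Thus $\psi_\mu\ge-\theta\mu$ on $S(\mu)$, and by (5) and Lemma 2.1 (2), equality holds exactly at the center. So $(x(\mu),y(\mu))$ is the unique minimizer of $F(x)+F^+(y)$ over the compact convex set $S(\mu)$, and these sets shrink to the solution set of (1) as $\mu\searrow0$.
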